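\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\dv}{d_\vartheta}

\begin{document}
\title{\bf Wald inference on varying coefficients\\ with many series terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a Wald-type test for varying regression and spatial lag coefficients that remains valid for long series expansions under error spatial dependence of unknown form. The test averages a two-stage least squares Wald statistic over complex random weights, which removes its bias to all orders. It has the null distribution and local power that Gupta, Qu, Srisuma and Zhang obtain with $J=o(n^{1/3})$ instruments and series terms. For a bounded number of spatial lags, dependence decaying at polynomial order $\chi$ in $D$ dimensions and sufficiently many moments, we allow $J$ to grow with any exponent below $2\chi/(2\chi+D)$. This exponent tends to one with $\chi$, and no test can improve on it.
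\end{abstract}

\section{Introduction}

This paper determines how long a series expansion can be in Wald-type inference on varying coefficients when errors are spatially dependent. We work with the spatial autoregressive (SAR) models of Gupta, Qu, Srisuma and Zhang (2025), henceforth GQSZ. They replace each unknown function by a series and estimate by two-stage least squares (2SLS) with $J$ instruments. Their main theorems state that the Wald statistic $\cW$ for $\dv$ series coefficients satisfies $(\cW-\dv)/\sqrt{2\dv}\overset{d}{\to}N(0,1)$ and detects alternatives of size $\dv^{1/4}/\sqrt n$. All of these require $J^3/n\to0$. With dependent errors they also require eight moments and further rate conditions for the spatial heteroskedasticity and autocorrelation consistent (SHAC) estimator of Kelejian and Prucha (2007).

The normalization goes back to de Jong and Bierens (1994) and Hong and White (1995). Gupta and Seo (2023) study it for time series, and Gupta and Qu (2024) for spatial data with a modelled covariance. Another strand lets the number of restrictions be proportional to $n$ by using leave-out methods, see Kline, Saggio and S{\o}lvsten (2020), Anatolyev and S{\o}lvsten (2023) and, closest to our problem, Koles\'ar, Min, Wang and Zhang (2026). Their tests of many restrictions use exogenous regressors, independent units or clusters, and a known matrix in the quadratic form. Jackknife inference with many instruments is likewise developed for independent or clustered data, see Ligtenberg (2023), Crudu, Mellace and S\'andor (2026) and Wu, Shi and Guo (2026). In the models of GQSZ no two units need be independent, a varying spatial coefficient produces as many endogenous regressors as series terms, and the matrix in the quadratic form is estimated.

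We handle these three features together. Our main result, Theorem \ref{thm:main}, gives the three conclusions of Theorems 2.2, 3.2, 4.2 and 5.2 of GQSZ for a modified statistic. Up to logarithms and a moment term, its dimension condition is $J\ell/n\to0$ for a bounded number of spatial lags, where $\ell$ is the size of a neighbourhood. If dependence decays at order $\chi$ in $D$ dimensions and $q\geq4$ moments exist, the exponent $1/3$ is replaced by
\[
\min\left\{\frac{2\chi}{2\chi+D},\ 1-\frac2q\right\}.
\]
In the plane this is $1/2$ for $\chi=1$ and four moments, and $3/4$ for $\chi=3$ and eight moments. We show that no test can go beyond $2\chi/(2\chi+D)$. We also show that a modification is needed, because the SHAC Wald statistic can fail unless $J^3\ell^2/n^2\to0$.

The idea is as follows. Group the units into separated clusters, and give each cluster an independent random weight $\zeta$ with
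\begin{equation}\label{eq:zeta}
\E\zeta=1,\qquad \E\zeta^k=0\quad\text{for all }k\geq2 .
\end{equation}
No real random variable has these moments, but a bounded complex one does. Expand the weighted Wald statistic in a power series. Under the null, every term contains the weighted score of some cluster. If that cluster appears nowhere else in the term, the term has mean zero because the score does. If it appears again, the term has mean zero by (\ref{eq:zeta}). Thus the biases from many instruments, many nuisance coefficients and the estimated covariance matrix vanish together.

Complex simulation has been used to remove measurement error bias by Stefanski (1989) and Novick and Stefanski (2002). Deleting terms with repeated indices is the principle behind jackknife instrumental variables (Angrist, Imbens and Krueger, 1999) and higher-order influence functions (Robins et al., 2008). We are not aware of an earlier use of weights satisfying (\ref{eq:zeta}). Our proofs borrow leave-one-out arguments and the language of stochastic domination from random matrix theory, see Erd\H{o}s, Knowles and Yau (2013).

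Section \ref{sec:sar} presents the test and the main theorem. Section \ref{sec:ext} covers nonparametric spatial weights and varying spatial coefficients. Section \ref{sec:rate} finds the best growth exponent, and Section \ref{sec:con} concludes. Proofs are in the appendices.

\section{SAR with error spatial dependence}\label{sec:sar}

Consider
\begin{equation}\label{eq:sar}
y_i=\sum_{j=1}^{d_\lambda}\lambda_jw_{i,j}'y+x_i'\beta+p_i'\delta(z_i)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $w_{i,j}'$ is row $i$ of a spatial weight matrix $W_j$ and $\delta(\cdot)$ is unknown. Approximating $p_i'\delta(z_i)$ by a series $\psi_i'\alpha$ gives
\begin{equation}\label{eq:model}
y=L\xi+r+\epsilon,\qquad \epsilon=Bv,
\end{equation}
with $L=[W_1y,\ldots,W_{d_\lambda}y,X,\Psi]$, a $d_\xi\times1$ parameter $\xi=(\lambda',\beta',\alpha')'$ and approximation error $r$. The matrix $B$ is unknown, and $v$ holds $n_v$ innovations, $n\leq n_v\leq n^2$. Exogenous variables are treated as nonstochastic, and all quantities may depend on $n$.

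The only property of $L$ that we use is that, up to the order of its columns,
\begin{equation}\label{eq:L}
L=\bar L+V,\qquad V=\big[\diag(G_1v)\Phi_1,\ \ldots,\ \diag(G_mv)\Phi_m,\ 0\big],
\end{equation}
with $m\geq 1$ and nonstochastic $\bar L$, $G_j$ and $\Phi_j$. Thus there are $m$ endogenous variables, each multiplied by any number of exogenous ones. In (\ref{eq:sar}) with exogenous $X$, we have $m=d_\lambda$, $\Phi_j$ a column of ones and $G_j=W_jS^{-1}B$, where $S=I_n-\sum_j\lambda_jW_j$. An endogenous covariate that is linear in $v$ adds one to $m$. If all regressors are exogenous we take $m=1$ and $G_1=0$.

Let $\vartheta=R\xi$ be any $\dv\times1$ subvector of $\xi$, for instance $\alpha$. We test
\[
H_0:\vartheta=0
\]
using an $n\times J$ instrument matrix $K$ with $J\geq d_\xi$. Write $P_K=K(K'K)^{-1}K'$.

\subsection{Test statistic}

Let $d_{ij}$ be a metric on the units. Divide the units into clusters, indexed by $c$, and a buffer that separates them. Section \ref{sec:clusters} gives a construction. Draw independent weights
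\[
\zeta_c=2e^{\mathrm i\varphi_c},\qquad \varphi_c\text{ with density }(1+\cos\varphi)/(2\pi)\text{ on }[-\pi,\pi],
\]
independently of the data. Since $\E e^{\mathrm ik\varphi_c}$ is $1/2$ for $k=1$ and zero for $k\geq2$, (\ref{eq:zeta}) holds.

Let $Z$ be diagonal, with entry $\zeta_c$ for units in cluster $c$ and zero for units in the buffer. A prime always denotes transposition \emph{without} conjugation, and a subscript $c$ on a data matrix selects the rows in cluster $c$. Define
\[
\hat H=(L'ZP_KZL)^{-1}L'ZP_K,\qquad \hat\xi=\hat HZy,\qquad\hat\vartheta=R\hat\xi,\qquad \hat u=y-L\hat\xi .
\]
Let $\hat\Sigma$ be block diagonal with blocks $\zeta_c\hat u_c\hat u_c'$, and zero on the buffer. Put
\[
\hat\cD=nR\hat H\hat\Sigma\hat H'R',\qquad \cW(\zeta)=n\hat\vartheta'\hat\cD^{-1}\hat\vartheta,
\]
with $\cW(\zeta)=0$ if an inverse does not exist. For $Z=I_n$ this is the cluster-robust 2SLS Wald statistic. With $T$ independent draws of the weights, our test statistic is
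\begin{equation}\label{eq:stat}
\bW^*=\frac{1}{\sqrt{2\dv}}\cdot\frac1T\sum_{k=1}^T\operatorname{Re}\cW(\zeta^{(k)}).
\end{equation}
We do not subtract $\dv$, because the weights already centre the statistic. The test rejects for large values.

\subsection{Asymptotic properties}

Let $C$ be a generic constant and $\|\cdot\|$ the Euclidean or spectral norm. As in GQSZ, a symmetric matrix has \emph{Property G} if its eigenvalues lie in $[1/C,C]$. Let $|M|_0$ be the largest absolute row or column sum of $M$. The $i$-th rows of $K$, $\bar L$ and $\Phi_j$ are $k_i'$, $\bar l_i'$ and $\phi_{ij}'$.

\begin{assumption}\label{as:r}
$\|r\|=o_p(1)$.
\end{assumption}

\begin{assumption}\label{as:v}
The $v_t$ are independent with mean zero and unit variance, and $\E|v_t|^q\leq C$ for some $q\geq4$.
\end{assumption}

\begin{assumption}\label{as:design}
(a) $n^{-1}K'K$, $n^{-2}\bar L'KK'\bar L$ and $\Sigma=BB'$ have Property G, and $\|\bar L\|^2+\max_j\|\Phi_j\|^2\leq Cn$. (b) $\max_i\|k_i\|^2+\max_i\|\bar l_i\|^2+\sum_j\max_i\|\phi_{ij}\|^2\leq CJ$.
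\end{assumption}

\begin{assumption}\label{as:sums}
$|B|_0+\max_j|G_j|_0\leq C$.
\end{assumption}

\begin{assumption}\label{as:clusters}
Each cluster has at most $\ell$ units, units in different clusters are more than $2b$ apart, and $\|n^{-1}\sum_{i\in\text{buffer}}k_ik_i'\|\to0$.
\end{assumption}

\noindent Assumption \ref{as:r} is implied by the approximation conditions of GQSZ, and Assumption \ref{as:v} weakens their moment conditions. Assumption \ref{as:design} requires strong instruments and a balanced design. Part (b) holds if the entries of the matrices are bounded, and plays the role of the uniform bound $\|k_i\|^2=O_p(J)$ in their proofs. Assumption \ref{as:sums} is standard for SAR models. Assumption \ref{as:clusters} involves only observed quantities.

Attach each innovation $t$ to a unit, and write $d_{it}$ for the distance from $i$ to that unit. Let $B^\circ$ and $G_j^\circ$ be $B$ and $G_j$ with the entries for which $d_{it}>b$ set to zero. Define
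\[
\rho^2=\frac{mJ(\ell+n_v^{2/q})}{n},\quad \tau_0=|B-B^\circ|_0,\quad\tau_1=\max_j|G_j-G_j^\circ|_0,\quad\tau=\tau_0+\rho\tau_1 .
\]
Write $a_n\ll a_n'$ if $(a_n/a_n')\log^An\to0$ for every $A$. Our rate condition is
\begin{equation}\label{eq:rate}
\rho+\sqrt J\,\tau\ll1,\qquad T\to\infty,\qquad T\leq n^C.
\end{equation}

The condition on $\rho$ replaces the dimension conditions of GQSZ. Take $n_v=n$ and eight moments, and let $\ell$ be their number of neighbours. The rates in their Theorems 3.2, 4.2 and 5.2 make $J^2(\ell+n^{1/4})/n$ polynomially small, so they imply $\rho\ll1$ even when $m$ is of order $J$. The condition on $\tau$ limits the dependence between clusters. It has no counterpart in GQSZ, but Proposition \ref{prop:shac} shows that their statistic also needs a condition of this kind. If $\sqrt J\rho\ll1$, no decay is required of the $G_j$.

We first compare $\bW^*$ with an infeasible statistic that uses the true first stage and error covariance and has no approximation error. Let
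\[
H=(\bar L'P_K\bar L)^{-1}\bar L'P_K,\qquad\cD=nRH\Sigma H'R',\qquad\Upsilon=n\vartheta'\cD^{-1}\vartheta,
\]
and $\cW_0=n(\vartheta+RH\epsilon)'\cD^{-1}(\vartheta+RH\epsilon)$.

\begin{theorem}\label{thm:approx}
Under (\ref{eq:model}), (\ref{eq:L}), Assumptions \ref{as:r}--\ref{as:clusters} and (\ref{eq:rate}), for any sequences $\dv\geq1$ and $\vartheta$,
\[
\bW^*-\frac{\cW_0-\dv}{\sqrt{2\dv}}=o_p\left(1+\frac{\Upsilon}{\sqrt{\dv}}\right).
\]
\end{theorem}

\noindent Define the local alternatives $H_\varsigma:\Upsilon/\sqrt{\dv}\to\varsigma\in(0,\infty)$. Those of GQSZ correspond to $\varsigma=1$. Our main theorem follows.

\begin{theorem}\label{thm:main}
Under the conditions of Theorem \ref{thm:approx} and $\dv\to\infty$, the following hold: (i) Under $H_0$, $\bW^*\overset{d}{\to}N(0,1)$. (ii) If $\Upsilon/\sqrt{\dv}\to\infty$, and in particular if $\|\vartheta\|$ is bounded away from zero, then $\bW^*\overset{p}{\to}\infty$. (iii) Under $H_\varsigma$, $\bW^*\overset{d}{\to}N(2^{-1/2}\varsigma,1)$.
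\end{theorem}

\noindent No relation between $\dv$ and $J$ is imposed beyond $\dv\leq J$. The number of draws may diverge arbitrarily slowly.

\section{Nonparametric weights and varying spatial coefficients}\label{sec:ext}

The other two models of GQSZ also have the form (\ref{eq:model})--(\ref{eq:L}), so Theorems \ref{thm:approx} and \ref{thm:main} apply to them. We take $X$ exogenous to shorten the formulae.

With nonparametric weights, as in Pinkse, Slade and Brett (2002), the spatial lag is $\Omega y$ and $\Omega$ is approximated by a linear combination of known matrices $\mathcal E_1,\ldots,\mathcal E_m$. The endogenous regressors are $\mathcal E_jy$. Hence $\Phi_j$ is a column of ones and $G_j=\mathcal E_j(I_n-\Omega)^{-1}B$.

With varying spatial coefficients, $\lambda_j$ in (\ref{eq:sar}) becomes $\lambda_j(z_i)$ and is approximated by $\phi_{ij}'\mu_j$. Let $\Omega=\sum_j\diag(\lambda_j(z_1),\ldots,\lambda_j(z_n))W_j$. The endogenous regressors are $\diag(W_jy)\Phi_j$, so $G_j=W_j(I_n-\Omega)^{-1}B$ and $m=d_\lambda$. Here $m$ counts lags and not series terms. The number of endogenous regressors can therefore be of order $J$ with $m$ bounded, whether their coefficients are tested or are nuisance parameters.

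In both models the additional approximation error depends on $y$. It is absorbed in $r$, whose dependence on $v$ is unrestricted.

\section{The number of series terms}\label{sec:rate}

\subsection{Choice of clusters}\label{sec:clusters}

We use the random partition of Miller, Peng and Xu (2013). Draw independent exponential variables $E_1,\ldots,E_n$ with mean $b\log n$. For each unit $i$, rank the values $E_j-d_{ij}$. Put $i$ in the buffer if the two largest differ by at most $4b$. Otherwise assign it to the cluster labelled by the maximizing $j$. Let $\ell^*=\max_i\#\{j:d_{ij}\leq5b\log^2n\}$.

\begin{lemma}\label{lem:clusters}
Let Assumption \ref{as:design} hold and $J\ell^*\log n/n\to0$. With probability tending to one, this partition satisfies Assumption \ref{as:clusters} with $\ell=\ell^*$, and the norm in that assumption is at most $C(1/\log n+J\ell^*\log n/n)$.
\end{lemma}

\subsection{Asymptotic properties}

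Let $|M|_\chi$ be the value of $|\cdot|_0$ at the matrix with entries $M_{it}(1+d_{it})^\chi$.

\begin{assumption}\label{as:decay}
For some $D,\chi>0$: (a) $\#\{j:d_{ij}\leq x\}\leq Cx^D$ for all $i$ and $x\geq1$. (b) $|B|_\chi+\max_j|G_j|_\chi\leq C$. (c) $m\leq C$ and $n_v\leq Cn$.
\end{assumption}

\noindent The norm $|\cdot|_\chi$ is submultiplicative by the triangle inequality. Part (b) therefore implies the decay condition that GQSZ place on $\Sigma$. For the SAR models above, with $\Omega=I_n-S$ in (\ref{eq:sar}), it holds if $|B|_\chi$, $|W_j|_\chi$ and $|\Omega|_\chi$ are bounded and $\sup_n|\Omega|_0<1$. Indeed, $|\Omega^k|_\chi\leq k^{\chi+1}|\Omega|_0^{k-1}|\Omega|_\chi$, since a path of $k$ steps is at most $k$ times as long as its longest step. Set
\[
\gamma=\frac{2\chi}{2\chi+D}.
\]

\begin{theorem}\label{thm:upper}
Let (\ref{eq:model}), (\ref{eq:L}) and Assumptions \ref{as:r}--\ref{as:design} and \ref{as:decay} hold. Use the partition of Section \ref{sec:clusters} with $b=n^{1/(2\chi+D)}$, and let $\dv\to\infty$, $T\to\infty$ and $T\leq n^C$. If
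\[
J\ll n^{\min\{\gamma,\,1-2/q\}},
\]
then conclusions (i)--(iii) of Theorem \ref{thm:main} hold.
\end{theorem}

\noindent The exponent equals $\gamma$ once $q\geq2+4\chi/D$. Longer series admit rougher coefficients. If the approximation error is of order $J^{-s/d_z}$, with $s$ the smoothness and $d_z$ the dimension of $z_i$, then Assumption \ref{as:r} can be met for $s>d_z/(2\gamma)$. Under $J^3/n\to0$ it requires $s>3d_z/2$.

The next theorem shows that beyond $n^\gamma$ no test can satisfy both (i) and (iii), even with Gaussian errors and no spatial lag.

\begin{theorem}\label{thm:lower}
Let $D$ be a positive integer, $\chi,\varsigma>0$, $J\leq n$ and $J/n^\gamma\to\infty$. There are a design $y=\Psi\alpha+Bv$, with $K=\Psi$, $\vartheta=\alpha$, $\dv=J$ and standard normal $v$, and a matrix $B_1$ with the following properties. Assumptions \ref{as:r}--\ref{as:design} and \ref{as:decay} hold for $B=I_n$ and for $B=B_1$. Any tests with rejection probability at most $p_0+o(1)$ at $(\alpha,B)=(0,B_1)$ have power at most $p_0+o(1)$ against some sequence in $H_\varsigma$ with $B=I_n$.
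\end{theorem}

Finally, we examine the SHAC statistic $\bW_2=(\cW-J)/\sqrt{2J}$ of GQSZ in an example. Split $n=Jn_g\ell$ units into $J$ blocks, each made of $n_g$ groups of $\ell$ units. Distances are one within a group and $2b$ across groups, where $b\geq1$. Let $L=K=\Psi$ span the block indicators. Take $B=I_n+\theta P_K$ with $0\leq\theta\leq b^{-\chi}$, standard normal $v$, and the truncated kernel with bandwidth $b$.

\begin{proposition}\label{prop:shac}
In this example, let $J\to\infty$ and $n_g\to\infty$. Under $H_0$, $\bW_2\overset{d}{\to}N(0,1)$ if and only if $J^3\ell^2/n^2\to0$ and $\sqrt J\theta\to0$.
\end{proposition}

\noindent The first condition binds even for i.i.d.\ errors, and it is the one that the complex weights remove. The second is of the same kind as our condition on $\tau$. With $b=\log n$, $\theta=b^{-\chi}$, $\ell=1$ and $J$ of order $n^{1/10}$, the dependence conditions and upper rate bounds in Theorem 3.2 of GQSZ hold, yet $\bW_2$ diverges. So a bias condition has to be added to that theorem, at least in its version without lags or covariates.

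\section{Conclusion}\label{sec:con}

Averaging a Wald statistic over complex weights extends series inference on varying coefficients from $J=o(n^{1/3})$ to the largest exponent compatible with unknown spatial dependence, with no loss of local power. Our optimality claim concerns the exponent, for a bounded number of endogenous variables and $q\geq2+4\chi/D$. We have not determined the logarithmic factors at the boundary, or whether the terms $m$ and $n_v^{2/q}$ in $\rho$ can be reduced. Finite-sample performance and a data-driven choice of $b$ also remain to be studied.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236.
\item Angrist, J., G. Imbens and A. Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14.
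\item Burkholder, D. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1.
\item Crudu, F., G. Mellace and Z. S\'andor (2026). Jackknife instrumental variable inference. arXiv:2604.15437.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields} 75.
\item de Jong, R. and H. Bierens (1994). On the limit behavior of a chi-square type test if the number of conditional moments tested approaches infinity. \emph{Econometric Theory} 10.
\item Erd\H{o}s, L., A. Knowles and H.-T. Yau (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e} 14.
\item Gupta, A. and X. Qu (2024). Consistent specification testing under spatial dependence. \emph{Econometric Theory} 40.
\item Gupta, A., X. Qu, S. Srisuma and J. Zhang (2025). Wald inference on varying coefficients. arXiv:2502.03084, version of January 2026.
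\item Gupta, A. and M. H. Seo (2023). Robust inference on infinite and growing dimensional time-series regression. \emph{Econometrica} 91.
\item Hong, Y. and H. White (1995). Consistent specification testing via nonparametric series regression. \emph{Econometrica} 63.
\item Ingster, Y. and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kelejian, H. and I. Prucha (2007). HAC estimation in a spatial framework. \emph{Journal of Econometrics} 140.
\item Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.
\item Ligtenberg, J. (2023). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.
\item Miller, G., R. Peng and S. C. Xu (2013). Parallel graph decompositions using random shifts. \emph{Proceedings of SPAA}.
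\item Novick, S. and L. Stefanski (2002). Corrected score estimation via complex variable simulation extrapolation. \emph{Journal of the American Statistical Association} 97.
\item Pinkse, J., M. Slade and C. Brett (2002). Spatial price competition: a semiparametric approach. \emph{Econometrica} 70.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\item Wu, J., H. Shi and X. Guo (2026). Inference for the cluster jackknife instrumental variables estimator with many instruments. arXiv:2612.05009.
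\end{list}}

\appendix

\section{General results for complex weights}\label{app:A}

Let $n^{-1/2}\leq\rho_0\leq\rho\ll1$ be nonstochastic. All matrices have dimensions at most $n^C$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $[a_c]$ for the matrix with columns $a_c$. The letter $\kappa$ denotes a power of $\log n$ that may change between appearances.

For nonnegative random variables, $X\prec Y$ means that for every $A$ there is $A'$ such that
\[
P(X>Y\log^{A'}n)\leq\exp(-\log^An)\quad\text{for all large }n.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement obeys this bound for every $A$. Bounds are uniform in cluster indices and nonstochastic vectors, so maxima over $n^C$ of them may be taken. A bound stated ``for all $a$'' holds on a single event for all complex vectors $a$, and so may be applied to random $a$.

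Let $p=\log^An$ with $A\geq1$. If $X\prec Y$ and $X\leq\exp(\log^Cn)$ surely, then splitting on the exceptional event gives
\begin{equation}\label{eq:convert}
\|X\|_p\leq\kappa\|Y\|_p+n^{-1}.
\end{equation}
Conversely, if $Y$ is nonstochastic and for every $A$ some $\kappa$ satisfies $\|X\|_p\leq\kappa Y$, then $X\prec Y$ by Markov's inequality.

Let $X_c$ be at most $n$ independent random elements, independent of the weights. For a function $F$ of the pairs $(\zeta_c,X_c)$, let $F^{[c]}$ be its value with $\zeta_c$ set to zero, and let $\nabla_cF=F-F^{[c]}$. A \emph{polynomial} is a finite linear combination of terms
\[
\prod_{c\in\mathcal I}\zeta_c^{k_c}g_c(X_c),\qquad k_c\geq1,\quad g_c\text{ bounded},
\]
where $\mathcal I$ may be empty. If $F$ is a polynomial, $F^{[c]}$ does not depend on $(\zeta_c,X_c)$.

Call a random matrix $F$ \emph{regular} if there is a matrix $\tilde F$ of polynomials with two properties. First, $\|\tilde F\|\leq\exp(\log^Cn)$ whenever all $|\zeta_c|\leq2$. Second, w.o.p.,
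\[
\|F\|\leq n^C,\qquad\|F-\tilde F\|\leq\exp(-C^{-1}\log^2n),
\]
and the same holds for each pair $F^{[c]},\tilde F^{[c]}$. Call $F$ \emph{centred} if $\tilde F$ can also be chosen with $\E\tilde F=0$. Sums and products of regular matrices are regular.

\begin{lemma}\label{lem:alg}
Let $M$ be regular. (a) If $\bar M$ is nonstochastic, $\|\bar M^{-1}\|\leq C$ and $\|M-\bar M\|+\max_c\|\nabla_cM\|\prec\rho$, then $M^{-1}$ is regular. Moreover, $M^{-1}$ and all $(M^{[c]})^{-1}$ have norm at most $C$ w.o.p. (b) If $f_c$ is a function of $X_c$ with $\E f_c=0$ and $\|f_c\|\leq n^C$, then $M\sum_c\zeta_cf_c$ is centred.
\end{lemma}

\begin{proof}
(a) Use the approximant $\sum_{0\leq k\leq\log^2n}(I-\bar M^{-1}\tilde M)^k\bar M^{-1}$. We have $\|I-\bar M^{-1}\tilde M\|\leq1/2$ w.o.p., also when one weight is set to zero.

(b) Use $\tilde M\sum_c\zeta_cf_c$, and multiply a term of $\tilde M$ by $\zeta_cf_c$. If $c\notin\mathcal I$, the product has mean zero because $\E f_c=0$. If $c\in\mathcal I$, it has mean zero because $\E\zeta_c^{k_c+1}=0$.
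\end{proof}

\begin{lemma}\label{lem:ES}
For a polynomial $F$ and $p\geq2$,
\begin{equation}\label{eq:ES}
\|F-\E F\|_p\leq Cp^{3/2}\Big\|\Big(\sum_c|\nabla_cF|^2\Big)^{1/2}\Big\|_p .
\end{equation}
Hence, if $F$ is a centred scalar and $(\sum_c|\nabla_cF|^2)^{1/2}\prec Y$ for a nonstochastic $Y\geq n^{-1}$, then $|F|\prec Y$.
\end{lemma}

\begin{proof}
This is a moment form of the Efron--Stein inequality. Let $\E_c$ condition on the first $c$ pairs. The martingale differences of $F$ are $m_c=(\E_c-\E_{c-1})\nabla_cF$. By Burkholder (1973, Theorem 3.2), $\|\sum_cm_c\|_p\leq Cp\|(\sum_c|m_c|^2)^{1/2}\|_p$. Next, $|m_c|^2\leq2(\E_c+\E_{c-1})|\nabla_cF|^2$. The dual of Doob's maximal inequality states that $\|\sum_c\E_cY_c\|_{p/2}\leq(p/2)\|\sum_cY_c\|_{p/2}$ for $Y_c\geq0$ and any filtration. This proves (\ref{eq:ES}). For the second claim, apply (\ref{eq:ES}) and (\ref{eq:convert}) to $\tilde F$.
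\end{proof}

The next lemma shows that the solution of a weighted linear system is not aligned with the data of any one cluster. Let $U_c$ be matrix functions of $X_c$ with $\|U_c\|\leq n^C$ and $\|U_c\|_F\prec\rho_0$. Define the seminorm
\[
\Theta(a)=\rho_0^{-1}\max_c\|U_ca\|.
\]
Call a regular matrix $M=M'$ \emph{stable} if, for all $a$,
\begin{equation}\label{eq:stable}
\big\|[(\nabla_cM)a]\big\|_F\prec\rho\|a\|,\qquad\big\|[(\nabla_cM)a]\big\|\prec\rho\,\Theta(a).
\end{equation}

\begin{lemma}\label{lem:system}
Let $M$ be stable, and let $\|M-\bar M\|\prec\rho$ for a nonstochastic $\bar M$ with $\|\bar M^{-1}\|\leq C$. Let $f=\sum_c\zeta_cf_c$, with $f_c$ as in Lemma \ref{lem:alg} and $\|[f_c]\|\prec1$. Then $x=M^{-1}f$ and $\bar x=\bar M^{-1}f$ are centred, and for nonstochastic unit vectors $e$,
\[
\Theta(x)+\|[\nabla_cx]\|+|e'x|\prec1,\qquad\|[\nabla_c(x-\bar x)]\|+|e'(x-\bar x)|\prec\rho .
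\]
\end{lemma}

\begin{proof}
By (\ref{eq:stable}), $\|\nabla_cM\|\prec\rho$, so Lemma \ref{lem:alg} shows that $x$ and $\bar x$ are centred. Subtracting $M^{[c]}x^{[c]}=f^{[c]}$ from $Mx=f$ gives
\begin{equation}\label{eq:diffx}
M\nabla_cx=\zeta_cf_c-(\nabla_cM)x+(\nabla_cM)\nabla_cx .
\end{equation}
Let $\Gamma=\|[\nabla_cx]\|$. By symmetry of $M$,
\[
\sum_c|a'(\nabla_cM)\nabla_cx|^2\leq\Gamma^2\sum_c\|(\nabla_cM)a\|^2 ,
\]
so $\|[(\nabla_cM)\nabla_cx]\|\prec\rho\Gamma$. Thus $\Gamma\prec1+\rho\Theta(x)+\rho\Gamma$. Since $\rho\ll1$, it follows that $\Gamma\prec1+\rho\Theta(x)$. The same bound holds for the approximant $\tilde x$.

Fix $p=\log^An$ and put $\theta=\|\Theta(\tilde x)\|_p<\infty$. By (\ref{eq:convert}) and (\ref{eq:ES}), $\|e'\tilde x\|_p\leq\kappa(1+\rho\theta)$ for every unit $e$. The same holds for $\tilde x^{[c]}=\tilde x-\nabla_c\tilde x$. Now $U_c$ is independent of $\tilde x^{[c]}$. Conditioning on $U_c$ and applying Minkowski's inequality over its rows gives
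\[
\big\|\,\|U_c\tilde x^{[c]}\|\,\big\|_p\leq\big\|\,\|U_c\|_F\big\|_p\ \sup_{\|e\|=1}\|e'\tilde x^{[c]}\|_p\leq\kappa\rho_0(1+\rho\theta).
\]
Since $\|U_c\nabla_c\tilde x\|\prec\rho_0(1+\rho\Theta(\tilde x))$, this bound also holds for $U_c\tilde x$. Taking the maximum over $c$ costs a factor $n^{1/p}\leq3$. Therefore $\theta\leq\kappa(1+\rho\theta)$, and $\theta\leq2\kappa$ for large $n$.

We conclude that $\Theta(x)\prec1$ and $\Gamma\prec1$. Then (\ref{eq:diffx}) and $\|M^{-1}-\bar M^{-1}\|\prec\rho$ give $\|[\nabla_c(x-\bar x)]\|\prec\rho$. The bounds on $e'x$ and $e'(x-\bar x)$ follow from Lemma \ref{lem:ES}.
\end{proof}

\section{Proofs of Theorems}

Write $d=\dv$, $h=J/n$ and $\rho_0=\rho/\sqrt m$. Replace $K$ by $K(K'K)^{-1/2}$, and $(L,\Phi_j,\xi)$ by $(L/\sqrt n,\Phi_j/\sqrt n,\sqrt n\xi)$. The statistics are unchanged once the factors $n$ in their definitions are dropped. Now $K'K=I_J$ and the squared row norms in Assumption \ref{as:design}(b) are at most $Ch$. With $\Pi=K'\bar L$, the matrices $\Pi'\Pi$, $\Xi=K'\Sigma K$ and $\cD$ have Property G. In particular, $\Upsilon$ is of exact order $\|\vartheta\|^2$.

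For Theorem \ref{thm:approx} we may assume that
\begin{equation}\label{eq:trunc}
|v_t|\leq\omega:=n_v^{1/q}\log n,\qquad\E v_t=0,\qquad\E v_t^2=1+O(\omega^{2-q}),\qquad\E v_t^4\leq C .
\end{equation}
To see this, let $\bar m_t$ be the mean of $v_t\mathbf 1(|v_t|\leq\omega)$, so that $|\bar m_t|\leq C\omega^{1-q}$. Independently, with probability $|\bar m_t|/(|\bar m_t|+\omega)$, replace this truncated variable by $-\omega\operatorname{sgn}\bar m_t$. The resulting vector satisfies (\ref{eq:trunc}), and differs from $v$ with probability at most $Cn_v\omega^{-q}\to0$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Y_t$ be independent mean zero $d_1\times d_2$ matrices with $\|Y_t\|\leq\beta_0$. Suppose $\sum_t\E Y_tY_t^*$ and $\sum_t\E Y_t^*Y_t$ have norm at most $\sigma^2$, where $*$ is the conjugate transpose. Then
\begin{equation}\label{eq:bern}
P\Big(\Big\|\sum_tY_t\Big\|\geq x\Big)\leq(d_1+d_2)\exp\Big(-\frac{x^2}{2\sigma^2+2\beta_0x/3}\Big),
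\end{equation}
so $\|\sum_tY_t\|\prec\sigma+\beta_0$. We also use the following bounds, which hold for any vectors $u_c$ because the clusters are disjoint:
\begin{equation}\label{eq:stack}
\Big\|\sum_cK_c'u_c\Big\|^2\leq\sum_c\|u_c\|^2,\quad\|[K_c'u_c]\|\leq\max_c\|u_c\|,\quad\|[L_c'u_c]\|\leq\|L\|\max_c\|u_c\| .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\epsilon$ and $V$ be formed from any matrices $B$ and $G_j$ with $|B|_0\leq1$ and $|G_j|_0\leq1$. Under (\ref{eq:trunc}),
\begin{gather*}
\|K_c'\epsilon_c\|+\|V_c\|_F\prec\rho_0,\qquad\|K'Z\epsilon\|\prec\sqrt J,\qquad\|[K_c'\epsilon_c]\|\prec1,\\
\|V\|\prec\sqrt m,\qquad\|K'ZV\|\prec\rho .
\end{gather*}
\end{lemma}

\begin{proof}
Condition on $Z$ and treat $V_c$ as a vector. Each quantity has the form $\sum_tv_tM_t$. The column sum bounds and Assumption \ref{as:design}(b) give $\|M_t\|_F\leq C\sqrt h$, so $\beta_0\leq C\omega\sqrt h\prec\rho_0$. It remains to bound $\sigma^2$, using $\|B\|\leq1$ and $\|G_j\|\leq1$.

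For the three vectors, $\sigma^2$ is at most the expected squared norm. This is at most $Ch\ell$, $Ch\ell$ and $CJ$, respectively.

For $[K_c'\epsilon_c]$, one variance matrix is $\sum_cK_c'\E(\epsilon_c\epsilon_c')K_c$, of norm at most $C$. The other has entries $\sum_{i\in c,\,i'\in g}k_i'k_{i'}\E\epsilon_i\epsilon_{i'}$, with absolute row sums at most $Ch\ell$.

For $V$, partition $a$ conformably with (\ref{eq:L}). Then $\E\|Va\|^2\leq Cm\sum_j\|\Phi_ja_j\|^2\leq Cm\|a\|^2$, while $\E VV'$ has absolute row sums at most $Ch$. Finally,
\begin{align*}
\E\|K'ZVa\|^2&\leq Cm\sum_j\|K'Z\diag(\Phi_ja_j)\|_F^2\leq Cmh\|a\|^2,\\
\E\|V'ZKa\|^2&\leq C\sum_j\|\Phi_j'\diag(ZKa)\|_F^2\leq Ch\|a\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
In Steps 1--4 we use \emph{local data}: $r=0$, and $\epsilon$ and $L$ are formed from $B^\circ$ and $G_j^\circ$. Different clusters then depend on disjoint sets of innovations, so Appendix \ref{app:A} applies with $X_c=(\epsilon_c,L_c)$. Step 5 returns to the actual data. Steps 1--5 concern one draw of the weights.

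\medskip\noindent\emph{Step 1: sample moments.} Let $s_c=K_c'\epsilon_c$, $s=\sum_c\zeta_cs_c$ and $\hat\Pi=K'ZL$. Let $\Pi^\circ=\sum_cK_c'\bar L_c$ and $\Xi^\circ=\sum_c\E s_cs_c'$. Assumption \ref{as:clusters}, $\tau_0\to0$ and (\ref{eq:trunc}) give
\begin{equation}\label{eq:circ}
\|\Pi^\circ-\Pi\|+\Big\|\sum_cK_c'B_c^\circ-K'B\Big\|+\|\Xi^\circ-\Xi\|\to0 .
\end{equation}
Lemma \ref{lem:basic} gives $\|K_c\|_F+\|L_c\|_F+\|s_c\|\prec\rho_0$ and $\|L\|\prec\sqrt m$. We also have
\begin{equation}\label{eq:moments}
\|\hat\Pi-\Pi^\circ\|\prec\rho,\qquad\Big\|\sum_c\zeta_cs_cs_c'-\Xi^\circ\Big\|\prec\rho_0,\qquad\|[s_c]\|\leq C\ \text{ w.o.p.}
\end{equation}
For the first, write $\hat\Pi-\Pi^\circ=\sum_c(\zeta_c-1)K_c'\bar L_c+K'ZV$. Inequality (\ref{eq:bern}) applies to the sum with $\sigma^2,\beta_0\leq Ch\ell$. For the second, apply (\ref{eq:bern}) to the centred versions of $\zeta_cs_cs_c'\mathbf 1(\|s_c\|\leq\kappa\rho_0)$, for which $\sigma^2,\beta_0\leq C\kappa^2\rho_0^2$. Since $\|s_c\|\prec\rho_0$ and $\|s_c\|\leq n^C$, the truncation has a negligible effect on the sum and its mean when $\kappa$ is large enough. The same argument with $\zeta_c=1$ gives the third.

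Vectors below consist of a bounded number of blocks. We let $U_c$ apply both $K_c$ and $s_c'$ to every block indexed by instruments, and $L_c$ to every block indexed by regressors. This defines $\Theta$.

\medskip\noindent\emph{Step 2: the estimator.} Put
\[
\bA=\begin{pmatrix}I_J&\hat\Pi\\ \hat\Pi'&0\end{pmatrix},\qquad\mathbf s=\begin{pmatrix}s\\0\end{pmatrix},\qquad x=\bA^{-1}\mathbf s .
\]
The lower left block of $\bA^{-1}$ is $(\hat\Pi'\hat\Pi)^{-1}\hat\Pi'$, so the second block of $x$ is $\Delta=\hat\xi-\xi$. Let $\bar\bA$ have $\Pi^\circ$ in place of $\hat\Pi$. Its inverse is bounded by (\ref{eq:circ}). The blocks of $(\nabla_c\bA)a$ are $\zeta_cK_c'L_ca_2$ and $\zeta_cL_c'K_ca_1$. Hence $\bA$ is stable, by Step 1 and (\ref{eq:stack}). Writing $\Delta_c=\nabla_c\Delta$, Lemma \ref{lem:system} gives
\begin{equation}\label{eq:Delta}
\max_c\|L_c\Delta\|\prec\rho_0,\qquad\|[\Delta_c]\|\prec1,\qquad\|x\|\prec\sqrt J .
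\end{equation}

\medskip\noindent\emph{Step 3: the covariance estimator.} Let $\hat s_c=s_c-K_c'L_c\Delta$ and $\hat\Xi=K'\hat\Sigma K=\sum_c\zeta_c\hat s_c\hat s_c'$. Replacing $\Delta$ by its approximant shows that $\hat\Xi$ is regular. By (\ref{eq:stack}) and (\ref{eq:Delta}), $\|[\hat s_c-s_c]\|\prec\rho_0$. Thus $\|\hat\Xi-\Xi^\circ\|\prec\rho$ and, for all $a$,
\begin{equation}\label{eq:shat}
\|\hat s_c\|\prec\rho_0,\qquad|\hat s_c'a|\prec\rho_0\Theta(a),\qquad\|[\hat s_c]\|\leq C\ \text{ w.o.p.}
\end{equation}
The vectors $\check s_c=\hat s_c+K_c'L_c\Delta_c$ also satisfy (\ref{eq:shat}), because $\|L_c\Delta_c\|\prec\rho_0$.

We claim that $\hat\Xi$ is stable. Since $\hat s_g^{[c]}=\hat s_g+K_g'L_g\Delta_c$,
\begin{equation}\label{eq:diffXi}
(\nabla_c\hat\Xi)a=\zeta_c\check s_c(\check s_c'a)-(Q_1+Q_2)\Delta_c-w_c,
\end{equation}
where, with sums over all clusters $g$,
\begin{gather*}
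Q_1=\sum_g\zeta_g(\hat s_g'a)K_g'L_g,\qquad Q_2=[\zeta_g\hat s_g]\,[L_g'K_ga]',\\
w_c=\sum_g\zeta_g(a'K_g'L_g\Delta_c)K_g'L_g\Delta_c .
\end{gather*}
The first term of (\ref{eq:diffXi}) satisfies both bounds in (\ref{eq:stable}) by (\ref{eq:shat}). For $k=1,2$, (\ref{eq:stack}) and (\ref{eq:shat}) give $\|Q_k\|_F\prec\rho_0\|a\|$ and $\|Q_k\|\prec\|L\|\rho_0\Theta(a)\prec\rho\Theta(a)$. As $\|[\Delta_c]\|\prec1$, the second term satisfies both bounds too.

For the third, let $\pi_{cg}=\|L_g\Delta_c\|^2$. Then $\sum_c\pi_{cg}\leq\|L_g\|_F^2\|[\Delta_c]\|^2\prec\rho_0^2$ and $\sum_g\pi_{cg}\leq\|L\|^2\|\Delta_c\|^2\prec m$. The matrix $(\pi_{cg})$ therefore has norm $\prec\rho$. Now
\[
\sum_c\|w_c\|^2\leq4\sum_g\|K_ga\|^2\sum_c\pi_{cg}^2\prec\rho_0^4\|a\|^2,\qquad|u'w_c|\leq2\rho_0\Theta(a)\sum_g\pi_{cg}\|K_gu\|
\]
for all $u$. Since $\sum_g\|K_gu\|^2\leq\|u\|^2$, we get $\|[w_c]\|\prec\rho\Theta(a)$. The claim follows.

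\medskip\noindent\emph{Step 4: the quadratic form.} Let $\bX=\diag(\hat\Xi,0)$ and $\mathbf R=[0,R]$, conformably with $\bA$. Then $\hat\cD=\mathbf R\bA^{-1}\bX\bA^{-1}\mathbf R'$. Define
\[
\bB=\begin{pmatrix}\bX&\bA&0\\ \bA&0&-\mathbf R'\\0&-\mathbf R&0\end{pmatrix},\qquad f=\begin{pmatrix}\mathbf s\\0\\0\end{pmatrix}=\sum_c\zeta_cf_c,\qquad f_\vartheta=\begin{pmatrix}0\\0\\ \vartheta\end{pmatrix}.
\]
The system $\bB a=u$ is solved by
\[
a_3=\hat\cD^{-1}\{u_3+\mathbf R\bA^{-1}(u_1-\bX\bA^{-1}u_2)\},\quad a_1=\bA^{-1}(u_2+\mathbf R'a_3),\quad a_2=\bA^{-1}(u_1-\bX a_1).
\]
It follows that
\begin{equation}\label{eq:linear}
\cW(\zeta)=(f+f_\vartheta)'\bB^{-1}(f+f_\vartheta).
\end{equation}
Let $\bar\bB$ and $\cD^\circ$ be $\bB$ and $\hat\cD$ with $(\Pi^\circ,\Xi^\circ)$ in place of $(\hat\Pi,\hat\Xi)$. By (\ref{eq:circ}), $\|\cD^\circ-\cD\|\to0$, so the same formulae give $\|\bar\bB^{-1}\|\leq C$. By Steps 1--3, $\bB$ is stable and $\|\bB-\bar\bB\|\prec\rho$.

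Apply Lemma \ref{lem:system} to $\eta=\bB^{-1}f$ and $\bar\eta=\bar\bB^{-1}f$, with blocks $\eta_k$ and $\bar\eta_k$. We obtain
\begin{equation}\label{eq:eta}
\Theta(\eta)+\|[\nabla_c\eta]\|\prec1,\qquad\|\eta\|\prec\sqrt J,\qquad|f_\vartheta'(\eta-\bar\eta)|\prec\rho\|\vartheta\| .
\end{equation}
The third block has only $d$ entries. Hence $\|\eta_3\|$, $\|[\nabla_c\eta_3]\|_F$ and $\|[\nabla_c\bar\eta_3]\|_F$ are $\prec\sqrt d$, and $\|\eta_3-\bar\eta_3\|\prec\rho\sqrt d$. Moreover,
\[
\bA\eta_1=\mathbf R'\eta_3,\qquad\bar\bA\bar\eta_1=\mathbf R'\bar\eta_3,\qquad\bA^{[c]}\nabla_c\eta_1=\mathbf R'\nabla_c\eta_3-(\nabla_c\bA)\eta_1 .
\]
Together with the stability of $\bA$, these identities yield
\begin{equation}\label{eq:eta1}
\|\eta_1\|+\|[\nabla_c\eta_1]\|_F+\|[\nabla_c\bar\eta_1]\|_F\prec\sqrt d,\qquad\|\eta_1-\bar\eta_1\|\prec\rho\sqrt d .
\end{equation}

The scalar $F=(\eta-\bar\eta)'f$ is centred by Lemma \ref{lem:alg}(b). Since $\eta'(\nabla_c\bB)\eta^{[c]}=f'\eta^{[c]}-\eta'f^{[c]}$,
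\[
\nabla_cF=\zeta_cf_c'\{2(\eta-\bar\eta)-\nabla_c(\eta-\bar\eta)\}-\eta'(\nabla_c\bB)\eta^{[c]} .
\]
We bound the Euclidean norm of this sequence in $c$. The first term involves only the first blocks. By (\ref{eq:eta1}), $\|[s_c]\|\prec1$ and $\|s_c\|\prec\rho_0$, its norm is $\prec\rho\sqrt d$. The second term is the sum of $a'(\nabla_cM)(u-\nabla_cu)$ over
\[
(a,M,u)=(\eta_1,\bX,\eta_1),\quad(\eta_1,\bA,\eta_2),\quad(\eta_2,\bA,\eta_1).
\]
Three kinds of terms arise.
\begin{itemize}
\item In $a'(\nabla_cM)u$, one vector is $\eta_1$ and the other has $\Theta\prec1$. Symmetry and the second bound in (\ref{eq:stable}) give norm $\prec\rho\|\eta_1\|$.
\item For $\eta_1'(\nabla_cM)\nabla_cu$, the first bound in (\ref{eq:stable}) and $\max_c\|\nabla_cu\|\prec1$ give norm $\prec\rho\|\eta_1\|$.
\item For $\eta_2'(\nabla_c\bA)\nabla_c\eta_1$, the second bound gives $\max_c\|(\nabla_c\bA)\eta_2\|\prec\rho$, so the norm is $\prec\rho\|[\nabla_c\eta_1]\|_F$.
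\end{itemize}
Each is $\prec\rho\sqrt d$ by (\ref{eq:eta1}). Lemma \ref{lem:ES} now gives
\begin{equation}\label{eq:key}
|f'\bB^{-1}f-f'\bar\bB^{-1}f|\prec\rho\sqrt d .
\end{equation}

\medskip\noindent\emph{Step 5: the actual data.} A dagger marks a quantity computed from the actual data, with $s^\dagger=K'Z(\epsilon^\dagger+r)$, and $\partial$ denotes actual minus local. Identity (\ref{eq:linear}) holds with daggers. Lemma \ref{lem:basic} applies to $\partial\epsilon$ and $\partial L$ with its bounds multiplied by $\tau_0$ and $\tau_1$.

Choose $\kappa$ so that these bounds and those of Steps 1--4 all hold with factor $\kappa$, outside an event of probability at most $C\exp(-\log^2n)$. We work off that event, and assume that $\|r\|$ is below a small constant. Write
\[
\varepsilon_0=\kappa^C(\rho+\sqrt J\tau),\qquad\varepsilon=C\|r\|+\varepsilon_0,
\]
where $C$ may increase from line to line. Then $\varepsilon=o_p(1)$, and $\varepsilon$ does not depend on the weights.

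We have $\|\partial\bA\|\leq\kappa\rho\tau_1\leq\kappa\tau$ and $\|\partial s\|\leq\varepsilon$. By (\ref{eq:Delta}), $\partial x=(\bA^\dagger)^{-1}(\partial\mathbf s-\partial\bA\,x)$ has norm at most $\varepsilon$. Next,
\[
\partial\hat s_c=K_c'\partial\epsilon_c+K_c'u_c,\qquad u=r-\partial L\,\Delta-L^\dagger\partial\Delta .
\]
Lemma \ref{lem:basic} and $\|\Delta\|\leq\kappa\sqrt J$ give
\[
\|[K_c'\partial\epsilon_c]\|\leq\kappa\tau_0,\qquad\max_c\|u_c\|\leq\varepsilon,\qquad\rho_0\|u\|\leq\varepsilon_0 .
\]
By (\ref{eq:stack}) and (\ref{eq:shat}), $\|[\partial\hat s_c]\|\leq\varepsilon$ and $\|\partial\bB\|\leq\varepsilon$. In particular, all the inverses exist and are bounded.

Let $a$ be the first $J$ entries of $\eta_1$. Then $\partial\hat\Xi\,a=\sum_c\zeta_c\{\hat s_c^\dagger(\partial\hat s_c'a)+\partial\hat s_c(\hat s_c'a)\}$. Since $\Theta(a)\leq\kappa$,
\[
\|\partial\hat\Xi\,a\|\leq C\kappa\tau_0\|a\|+C\|u\|\max_c\big(\|K_ca\|+|\hat s_c'a|\big)\leq\varepsilon_0 .
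\]
Also $\|\partial\bA\|\|\eta\|\leq\varepsilon_0$ by (\ref{eq:eta}). Hence $e=\partial f-\partial\bB\,\eta$ has $\|e\|\leq\varepsilon$, and
\[
|\eta'\partial\bB\,\eta|=|a'\partial\hat\Xi\,a+2\eta_1'\partial\bA\,\eta_2|\leq\varepsilon\|\eta_1\|,\qquad|\eta'\partial f|\leq\varepsilon\|\eta_1\| .
\]
From $f^\dagger=\bB^\dagger\eta+e$ we get $\|(\bB^\dagger)^{-1}f^\dagger-\eta\|\leq\varepsilon$ and
\[
f^{\dagger\prime}(\bB^\dagger)^{-1}f^\dagger-f'\eta=2\eta'\partial f-\eta'\partial\bB\,\eta+e'(\bB^\dagger)^{-1}e .
\]
Let $\bar\cW(\zeta)=(f+f_\vartheta)'\bar\bB^{-1}(f+f_\vartheta)$. Combine these relations with (\ref{eq:eta})--(\ref{eq:key}) and $\|(\bB^\dagger)^{-1}-\bar\bB^{-1}\|\leq\varepsilon$. The result is
\[
|\cW^\dagger(\zeta)-\bar\cW(\zeta)|\leq\varepsilon\big(\sqrt d+\|\bar\eta_1\|+\|\vartheta\|^2\big).
\]
As $T\leq n^C$, this holds for all draws with probability tending to one. The vector $\bar\eta_1$ is a bounded nonstochastic linear map of rank at most $d$ applied to $s$, and $\E ss^*=4\Xi^\circ$. So $\E\|\bar\eta_1\|^2\leq Cd$. The averages of $\cW^\dagger$ and $\bar\cW$ over the draws therefore differ by $o_p(\sqrt d+\Upsilon)$.

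\medskip\noindent\emph{Step 6: averaging.} We have $\bar\cW(\zeta)=(a_0+\sum_c\zeta_ca_c)'(a_0+\sum_c\zeta_ca_c)$, where
\[
a_0=(\cD^\circ)^{-1/2}\vartheta,\qquad a_c=(\cD^\circ)^{-1/2}R(\Pi^{\circ\prime}\Pi^\circ)^{-1}\Pi^{\circ\prime}s_c .
\]
The $a_c$ are independent with mean zero, $\sum_c\E a_ca_c'=I_d$ and $\E\|a_c\|^2\leq Ch\ell$. They are linear in $v$, so $\E\|a_c\|^4\leq C(\E\|a_c\|^2)^2$. Thus $\sum_c\E\|a_c\|^4\leq Ch\ell d=o(d)$. It follows that
\[
\sum_c\|a_c\|^2=d+o_p(\sqrt d),\qquad\E\big|\bar\cW(\zeta)-\|a_0\|^2\big|^2\leq C(d+\|a_0\|^2).
\]
Given $v$, the $T$ values of $\bar\cW$ are i.i.d. By (\ref{eq:zeta}) their mean is $\|a_0+\sum_ca_c\|^2-\sum_c\|a_c\|^2$. Since $T\to\infty$, their average equals
\[
\Big\|a_0+\sum_ca_c\Big\|^2-d+o_p(\sqrt d+\Upsilon).
\]

Write $\sum_ca_c=\mathcal C^\circ v$ and $\cW_0=\|\cD^{-1/2}\vartheta+\mathcal Cv\|^2$, where $\mathcal C=\cD^{-1/2}RHB$ and $\mathcal C\mathcal C'=I_d$. By (\ref{eq:circ}), $\|\mathcal C^\circ-\mathcal C\|\to0$ and $\|a_0-\cD^{-1/2}\vartheta\|\leq o(1)\|\vartheta\|$. The constant and linear terms of the two squared norms thus differ by $o_p(1+\Upsilon)$. The matrix $\mathcal C^{\circ\prime}\mathcal C^\circ-\mathcal C'\mathcal C$ has rank at most $2d$ and norm $o(1)$, so its quadratic form in $v$ has variance $o(d)$. Its mean is $d-\E\|\mathcal Cv\|^2=O(d\omega^{2-q})$, which is $o(\sqrt d)$ because $q\geq4$ and $d\leq n_v$. Taking real parts and dividing by $\sqrt{2d}$ completes the proof.
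\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Return to the original $v$. The matrix $\mathcal M=\mathcal C'\mathcal C$ is a projection of rank $d$, and $\cW_0=v'\mathcal Mv+\Upsilon+O_p(\sqrt\Upsilon)$. By Assumptions \ref{as:design} and \ref{as:sums}, $\mathcal M_{tt}\leq Ch$. Hence $\sum_t\mathcal M_{tt}v_t^2$ has mean $d$ and variance at most $Chd=o(d)$. The off-diagonal part of $\mathcal M$ has bounded norm and squared Frobenius norm $d(1+o(1))$.

We use the following case of de Jong (1987, Theorem 5.2). If the $v_t$ are independent and standardized with bounded fourth moments, and $M$ is symmetric with zero diagonal and $\|M\|/\|M\|_F\to0$, then $v'Mv/(\sqrt2\|M\|_F)\overset{d}{\to}N(0,1)$. Thus $(v'\mathcal Mv-d)/\sqrt{2d}\overset{d}{\to}N(0,1)$. Since $d\to\infty$, we have $\sqrt\Upsilon=o(\sqrt d+\Upsilon)$. Theorem \ref{thm:approx} gives
\[
\bW^*=\frac{v'\mathcal Mv-d}{\sqrt{2d}}+\frac{\Upsilon}{\sqrt{2d}}(1+o_p(1))+o_p(1),
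\]
which implies (i)--(iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clusters}]
Suppose $j$ wins at $i$ by more than $4b$, and $d_{ii'}\leq2b$. Then $j$ also wins at $i'$ by the triangle inequality. This proves the separation.

Let $\varrho=2b\log^2n$. The event $\max_jE_j\leq\varrho$ has probability at least $1-1/n$. The winning value at $i$ is at least $E_i\geq0$. On this event, therefore, each cluster lies within distance $\varrho$ of its label and has at most $\ell^*$ units. Also, the buffer indicator of $i$ equals the indicator $\iota_i$ obtained when only units within $\varrho+4b$ of $i$ compete.

For every real $x$, $P(E_j>x+4b)\geq e^{-4/\log n}P(E_j>x)$. Conditioning on the other variables and summing over possible winners $j$ gives $\E\iota_i\leq4/\log n$. For large $n$, greedy colouring splits the units into at most $\ell^*$ classes, within which distances exceed $2\varrho+8b$. The $\iota_i$ in one class $\mathcal I$ are independent. Put
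\[
Q=\frac{4}{\log n}\sum_{i\in\mathcal I}k_ik_i'+\max_{i\leq n}\|k_i\|^2(\log n)I_J,\qquad Y_i=\iota_iQ^{-1/2}k_ik_i'Q^{-1/2}.
\]
Then $\|Y_i\|\leq1/\log n$ and $\|\sum_{i\in\mathcal I}\E Y_i\|\leq1$. Apply (\ref{eq:bern}) to $Y_i-\E Y_i$ with $x=4$ and $\sigma^2=\beta_0=1/\log n$. With probability at least $1-2Jn^{-3}$, the matrix $5Q-\sum_{i\in\mathcal I}\iota_ik_ik_i'$ is positive semidefinite. Summing over the classes and using $K'K=I_J$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assumption \ref{as:decay} implies Assumption \ref{as:sums}, and gives $\ell^*\leq Cn^{1-\gamma}\log^{2D}n$ and $\tau_0+\tau_1\leq Cb^{-\chi}=Cn^{-\gamma/2}$. Hence
\[
\rho^2\leq CJ\big(n^{-\gamma}\log^{2D}n+n^{2/q-1}\big)\ll1,\qquad J\tau^2\leq CJn^{-\gamma}\ll1 .
\]
Apply Theorem \ref{thm:main} conditionally on the partition, on the event in Lemma \ref{lem:clusters}.
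\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the standard device of averaging over alternatives, see Ingster and Suslina (2003). Split the units into $J$ blocks whose sizes differ by at most one. Place them at distinct points of $\mathbb Z^D$ so that each block has diameter at most $C(n/J)^{1/D}$. Let $p_i=1$, and let the $z_i$ of the $k$-th block lie in the $k$-th of $J$ disjoint intervals. Let $\Psi$ be the histogram basis on these intervals, scaled so that $\Psi'\Psi=nI_J$ in the original normalization. Its rows have squared norm at most $2J$.

Let $B_1=I_n+\theta P_K$, where $\theta>0$ and $(1+\theta)^2=1+\varsigma J^{-1/2}$. Then
\[
|B_1|_\chi\leq1+CJ^{-1/2}(n/J)^{\chi/D}=1+o(1),
\]
because $J/n^\gamma\to\infty$. So the assumptions hold for $B_1$ and $I_n$.

Now take $B=I_n$ and draw $\Psi\alpha\sim N(0,\varsigma J^{-1/2}P_K)$. The marginal law of $y$ is $N(0,B_1B_1')$, which is its law at $(0,B_1)$. The average power is thus at most $p_0+o(1)$. Moreover, $\Upsilon=\|\Psi\alpha\|^2$ is $\varsigma J^{-1/2}$ times a chi-squared variable with $J$ degrees of freedom. So $|\Upsilon/\sqrt J-\varsigma|\leq J^{-1/4}$ with probability tending to one. Some $\alpha$ in this set has power at most $p_0+o(1)$.
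\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shac}]
The SHAC estimator here is the cluster-robust estimator based on the groups. Under $H_0$ the fitted values are $(1+\theta)P_Kv$ and the residuals are $(I_n-P_K)v$. Let $Y_1,\ldots,Y_{n_g}$ be the group sums of $v$ in one block, with mean $\bar Y$. That block contributes
\[
(1+\theta)^2\frac{(\sum_kY_k)^2}{\sum_k(Y_k-\bar Y)^2}=(1+\theta)^2\frac{n_g}{n_g-1}\,\mathsf t^2
\]
to $\cW$, where $\mathsf t$ is Student with $n_g-1$ degrees of freedom. The $J$ contributions are independent, and $\E\mathsf t^2=(n_g-1)/(n_g-3)$. The variance of $\mathsf t^2$ tends to 2 and its fourth moment stays bounded. By Lyapunov's theorem,
\[
\bW_2=(1+\theta)^2\mathsf N_n+\sqrt{J/2}\,\Big\{(1+\theta)^2\frac{n_g}{n_g-3}-1\Big\},\qquad\mathsf N_n\overset{d}{\to}N(0,1).
\]
The last term is of exact order $\sqrt J(\theta+1/n_g)$, and $1/n_g=J\ell/n$.
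\end{proof}

\end{document}
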